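\documentclass[11pt,a4paper]{amsart}
\usepackage[textwidth=160mm,textheight=240mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\D}{\overleftarrow{\mathbb D}}
\newcommand{\DD}{\mathfrak D}
\newcommand{\LL}{\mathcal L}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\flip}{\mathsf{flip}}
\newcommand{\SSet}{\mathsf{SSet}}
\newcommand{\SMan}{\mathsf{SMan}}
\newcommand{\SFam}{\mathsf{SFam}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\par\nobreak\smallskip\noindent\ignorespaces}

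\title{Iterative CHAD for probabilistic loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Combinatory Homomorphic Automatic Differentiation (CHAD) is known to be correct for deterministic first-order programs with partial operations, tests and loops. We add coin flips with input-dependent biases. The transformation extends as an iterative Freyd category morphism and differentiates every terminating run correctly. An expected value, however, is an infinite sum over runs, and the expected gradient returned by CHAD can exist and be wrong.

We determine when this happens, for bounded observables that have bounded derivatives and may read the coin outcomes. At an input where the program terminates almost surely, CHAD is correct for all such observables if and only if the runs at that input satisfy a stability condition. Suppose that the set of runs is locally constant and that their log-weights and results locally span a finite-dimensional space of analytic functions, as for countable Markov chains with finitely many analytic transition probabilities. Then, at almost every input, integrability of the backward map already implies correctness, with an approximate derivative where termination is not almost sure. If the inputs serve only as biases and termination is almost sure, the criterion is integrability together with $\PP(T>m)=o(m^{-1/2})$, where $T$ counts the flips that use an input. Examples show that $o$ cannot be replaced by $O$, and that the almost-everywhere theorem fails for general analytic programs.
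\end{abstract}

\maketitle

\section*{Introduction}

Many programs whose parameters are fitted by gradient descent make random choices and stop at a random time. An episodic policy and a rejection sampler are familiar examples. The quantity to be differentiated is then an expected loss. We ask when reverse-mode automatic differentiation (AD), applied to such a program and averaged over its runs, returns the derivative of that expectation.

\head{From iterative CHAD to expected gradients}
CHAD \cite{VS,LV} transforms a program into one that returns the original result and a linear \emph{backward map}, which sends output cotangents to input cotangents. Lucatelli Nunes, Plotkin and V\'ak\'ar \cite{LPV} proved it correct for first-order programs with partial operations, tests and iteration. Simm, Lucatelli Nunes and V\'ak\'ar \cite{SLV} extended CHAD to finite probabilistic choice. Combining the two is posed as a further problem in \cite[Section~8]{LPV}.

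In the presence of coin flips, a program has a set of terminating \emph{runs} at each input $x$. A run $\pi$ has a probability $w_\pi(x)$ and a result $y_\pi(x)$. The expected value of a loss $\ell$, and the expected gradient that AD computes, are
\[
 L(x)=\sum_\pi w_\pi(x)\,\ell(y_\pi(x)),
 \qquad
 G(x)=\sum_\pi\nabla\bigl(w_\pi\cdot\ell\circ y_\pi\bigr)(x).
\]
A deterministic loop has at most one run, and a probabilistic program without loops has finitely many. When both features are present the sums are infinite.

\head{Iteration and probability}
Infinite sums cause errors that are invisible in any single run. Consider a random walk that steps up with probability $p$. It stops on reaching $1$, or on reaching $-4m^{3/4}$ or below at time $m$. It terminates almost surely for every $p\in(0,1)$, so the loss $\ell=1$ has expectation $L=1$. At $p=1/2$ the sampled gradient has finite moments of all orders, yet its mean exceeds $1$.

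For deterministic programs with analytic primitives, errors of AD are confined to a null set of inputs \cite{MP}. This also fails here. We give an almost surely terminating program, with analytic primitives and no tests on reals, whose expected gradient exists and is wrong almost everywhere on an interval.

\head{Two principles}
The positive results rest on two observations. The first is that probability is conserved. If a program terminates almost surely at $x$, then any probability gained under a perturbation of $x$, whether by an old run or by a new one, has been lost by some run at $x$. It is therefore enough to control losses, and to do so only for the runs at $x$. This gives an exact criterion, which we call \emph{stability}.

The second concerns a run whose weight changes rapidly near $x$. Its gradient may happen to be small at $x$, and this is what goes wrong for the walk above. If the log-weights lie in a finite-dimensional analytic space, however, the gradient is large on half of a small ball around $x$. At a density point of the set where the gradients are summable, much of that half lies in the set. Integrating this observation shows that summability forces stability almost everywhere.

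\head{Contributions}
The results are collected in Theorem~\ref{thm:main}. An \emph{observable} is a bounded loss with bounded derivative, which may also depend on the coin outcomes.
\begin{itemize}
\item We extend iterative CHAD to coin flips and prove that it differentiates each run correctly. For programs without flips, this is the correctness theorem of \cite{LPV}. The underlying indexed category is again iteration-extensive.
\item We prove that, at an input of almost sure termination, CHAD is correct for all observables if and only if the program is stable there (Theorem~\ref{thm:exact}). Nothing is assumed about termination at nearby inputs.
\item Without any termination hypothesis, we prove that CHAD gives the approximate gradient at almost every stable input (Theorem~\ref{thm:approx}).
\item For programs of \emph{finite type} (locally constant runs, with log-weights and results locally in a finite-dimensional analytic space), we prove stability at almost every input where the backward map is integrable (Theorem~\ref{thm:finite}).
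\item For almost surely terminating programs whose inputs serve only as biases, we express the criterion in terms of the running time, with the exact exponent $1/2$ (Theorem~\ref{thm:time}).
\end{itemize}

\head{Conventions and outline}
Vectors carry Euclidean norms and matrices carry operator norms. Transposition is written $(-)^*$, and in Euclidean spaces we identify cotangents with vectors. We put $u^\pm=\max\{\pm u,0\}$. ``Almost every input'' refers to Lebesgue measure, and ``almost surely'' to the coins. As in \cite{LPV}, primitives are differentiable on open domains, so a test is undefined on its boundary.

Part~\ref{part:runs} constructs the transformation. Part~\ref{part:expect} studies the passage from runs to expected values. Part~\ref{part:correct} states the correctness theorem, examines its hypotheses and discusses related work.

\part{CHAD for probabilistic runs}\label{part:runs}

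If a computation records its coin outcomes, then each of its runs behaves like a deterministic program with one additional output, the logarithm of its weight. This part makes that remark compositional. No question of convergence arises yet.

\section{Probabilistic CHAD: concrete semantics}

We use two results of \cite{LPV}.
\begin{enumerate}
\item[(F1)] \cite[Section~3.6]{LPV}. An \emph{$\omega$-Freyd category} is a distributive Freyd category whose computations are enriched in pointed $\omega$-cpos, with enriched finite coproducts. It is an iterative Freyd category, where the iterate of $f:A\to B\sqcup A$ is the supremum of its finite unfoldings. Enriched Freyd category morphisms preserve this iteration.
\item[(F2)] \cite[Section~7.2]{LPV}. The first-order call-by-value language with products, variants and iteration, over ground types $\kw{real}^n$ and a set of primitives, presents an iterative Freyd category $\kw{Syn}$. Every well-typed interpretation of the ground types and primitives in an iterative Freyd category, with values for the primitives designated as total, extends uniquely to an iterative Freyd category morphism.
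\end{enumerate}

\subsection{Samplers}

\begin{definition}[Sampler]
A \emph{sampler} $f:A\rightsquigarrow B$ between sets assigns to each $a\in A$ a prefix-free set $R_f(a)\subseteq\{0,1\}^*$ of \emph{runs}. Each run $\pi$ has a \emph{weight} $w_\pi(a)>0$ and a \emph{result} $y_\pi(a)\in B$, and $\sum_\pi w_\pi(a)\le1$.

The runs of $g\circ f$ at $a$ are the words $\pi\pi'$ with $\pi\in R_f(a)$ and $\pi'\in R_g(y_\pi(a))$. The weights are multiplied, and the result is that of $\pi'$.
\end{definition}

By prefix-freeness, the factorization $\pi\pi'$ is unique and the composite runs are again prefix-free. A partial function is a sampler whose only run, where it is defined, is the empty word with weight $1$. We obtain a category $\SSet$, and we need two refinements of it.

The category $\SMan$ has as objects manifolds, possibly of variable dimension. Its morphisms are the samplers for which each set $U_\pi=\{x:\pi\in R_f(x)\}$ is open and $w_\pi,y_\pi$ are differentiable on $U_\pi$.

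The category $\SFam$ has as objects pairs $(A,X)$, where $X$ is an $A$-indexed family of vector spaces. A morphism $(A,X)\to(B,Y)$ is a sampler with a linear \emph{backward map}
\[
 k_\pi(a):\R\oplus Y(y_\pi(a))\to X(a)
\]
for each run at $a$. The backward map of $\pi\pi'$ is $k_\pi\star k_{\pi'}$, where
\[
 (k\star k')(c,v)=k\bigl(c,k'(c,v)\bigr).
\]
The scalar $c$ is a cotangent for the log-weight. A morphism $(u,u')$ of $\kw{Fam}(\kw{Vect}^{op})$ is regarded as a morphism of $\SFam$ with backward map $(c,v)\mapsto u'_a(v)$.

\begin{lemma}\label{lem:freyd}
$\SMan$ and $\SFam$ are the computation categories of $\omega$-Freyd categories. Their values are, respectively, the differentiable maps and the morphisms of $\kw{Fam}(\kw{Vect}^{op})$.
\end{lemma}
\begin{proof}
If $\pi\pi'$ is a run of a composite at $x$, then it is a run with the same factorization at all nearby points. Hence $\SMan$ is closed under composition. The operation $\star$ is associative, with unit $(c,v)\mapsto v$.

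Put $f\le g$ if every run of $f$ at every point is a run of $g$ there, with the same data. The least morphism has no runs, and the supremum of a chain is its union. A run of a composite involves one run of each factor, so composition is strict and continuous in each variable. A morphism out of a disjoint union is a pair of morphisms, compatibly with the order, so coproducts are enriched.

For a value $u$, the morphism $u\otimes f$ has at $(z,a)$ the runs and weights of $f$ at $a$, with results $(u(z),y_\pi(a))$. In $\SFam$ its backward maps are $(c,(v_1,v_2))\mapsto(u'_z(v_1),k_\pi(a)(c,v_2))$. These formulas are functorial, distribute over disjoint unions and extend the product of values. The unit and associativity isomorphisms are those of the product.
\end{proof}

By (F1), a run of $\kw{iterate}\,f$ is a concatenation $\pi_1\cdots\pi_m$ of runs of $f$, of which the last returns and the others continue. The factorization is unique. In $\SFam$ the backward map is $k_{\pi_1}\star\cdots\star k_{\pi_m}$.

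\subsection{The CHAD-derivative}
Send a manifold $M$ to $(M,T^*M)$. Send a sampler $f$ to the same sampler with backward maps
\begin{equation}\label{eq:D}
 k_\pi(x)(c,v)=c\,d_x(\log w_\pi)+y_\pi'(x)^*v .
\end{equation}
This defines $\DD:\SMan\to\SFam$.

\begin{theorem}\label{thm:functor}
Together with the usual CHAD-derivative on values, $\DD$ is an iterative Freyd category morphism.
\end{theorem}
\begin{proof}
Near a point where $\pi\pi'$ is a run of a composite,
\[
 \log w_{\pi\pi'}=\log w_\pi+(\log w_{\pi'})\circ y_\pi,
 \qquad y_{\pi\pi'}=y_{\pi'}\circ y_\pi .
\]
The chain rule gives $k_{\pi\pi'}=k_\pi\star k_{\pi'}$. Values, coproducts and the action are preserved by inspection of \eqref{eq:D}. Since that formula is local and each $U_\pi$ is open, $\DD$ preserves the order, least morphisms and unions of chains. Now apply (F1).
\end{proof}

\subsection{Fibred iteration}
The indexed principle of \cite[Section~4.6]{LPV} persists, with substitution laws that hold up to canonical isomorphism. For a category $\mathcal K$ with countable coproducts, put
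\[
 \LL(A)=\mathcal K^A,\qquad
 \LL(f)(Y)(a)=\coprod_{\pi\in R_f(a)}Y(y_\pi(a)).
\]
Unique factorization of runs makes $\LL$ an indexed category over $\SSet$, and clearly $\LL(B\sqcup A)\cong\LL(B)\times\LL(A)$.

\begin{proposition}[Iteration-extensivity]
For $f:A\rightsquigarrow B\sqcup A$ and $Y\in\LL(B)$, the family $\LL(\kw{iterate}\,f)(Y)$ is an initial algebra of $X\mapsto\LL(f)[Y,X]$, naturally in $Y$.
\end{proposition}
\begin{proof}
The algebra structure prefixes a run of $f$ to a run of the loop, or regards a returning run of $f$ as a run of the loop. Any algebra $\alpha$ on $X$ has one component $\alpha_\pi$ for each run of $f$ at each point. By induction on $m$, an algebra morphism into $X$ must equal $\alpha_{\pi_1}\circ\cdots\circ\alpha_{\pi_m}$ on the summand of $\pi_1\cdots\pi_m$. These composites do define an algebra morphism. The algebra structure is natural in $Y$.
\end{proof}

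Take for $\mathcal K$ the category of real affine spaces, including the empty one. A linear map $k:\R\oplus Y\to X$ amounts to the affine map $k(1,-)$, and $\star$ becomes composition. Thus $\SFam$ is the full subcategory of the op-Grothendieck construction of $\LL$ on families of vector spaces, and its iteration is the fold just described.

\section{The code transformation and its correctness on runs}

We add to the source language of \cite{LPV} a primitive
\[
 \flip:\kw{real}^1\to\kw{real}^0\sqcup\kw{real}^0,
\]
not designated as total. At $p\in(0,1)$ it has the run $1$, with weight $p$ and result $\kw{in}_1$, and the run $0$, with weight $1-p$ and result $\kw{in}_2$. Elsewhere it has no runs. The other primitives keep their meanings, and we assume that their chosen transposed derivatives $D\mathrm{op}$ are correct. By (F2), every program $t$ denotes a morphism $\sem t$ of $\SMan$.

The target is a call-by-value language with dependent pairs, linear functions, $\flip$ and iteration in a dependent context. Its types denote sets, linear-function types denote sets of linear maps, and computations denote samplers. A transformed program returns a result with its backward map.

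Values and deterministic primitives are transformed as in \cite{LPV}, with backward maps that ignore $c$. Cotuples are transformed branch by branch. The remaining clauses are as follows, where $s\circ t$ is sequencing and $\rho\otimes t$ carries a value of type $\rho$ alongside $t$.
\begin{align*}
\D(\flip)(p)&=\kw{case}\ \flip(p)\ \kw{of}\
 \begin{cases}
 \kw{in}_1u\to\langle\kw{in}_1u,\ \lambda(c,v).\,c/p\rangle\\
 \kw{in}_2u\to\langle\kw{in}_2u,\ \lambda(c,v).\,{-c}/(1-p)\rangle
 \end{cases}\\
\D(s\circ t)(x)&=\kw{let}\ \langle y,k\rangle=\D(t)(x)\ \kw{in}\
 \kw{let}\ \langle z,k'\rangle=\D(s)(y)\ \kw{in}\ \langle z,k\star k'\rangle\\
\D(\rho\otimes t)(a,x)&=\kw{let}\ \langle y,k\rangle=\D(t)(x)\ \kw{in}\
 \langle\langle a,y\rangle,\ \lambda(c,(u,v)).\,(u,k(c,v))\rangle .
\end{align*}
Finally, $\D(\kw{iterate}\,t)(x)$ is the loop with initial state $\langle x,\lambda(c,v).\,v\rangle$ and body
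\[
 \langle a,k\rangle\mapsto
 \kw{let}\ \langle z,k'\rangle=\D(t)(a)\ \kw{in}\ \kw{case}\ z\ \kw{of}\
 \begin{cases}
 \kw{in}_1b\to\kw{in}_1\langle b,k\star k'\rangle\\
 \kw{in}_2a'\to\kw{in}_2\langle a',k\star k'\rangle .
 \end{cases}
\]
The fold is accumulated during the forward pass, since evaluating the body a second time would draw new coins.

\begin{theorem}[Correctness on runs]\label{thm:runs}
For every well-typed program $t$, we have $\sem{\D(t)}=\DD\sem t$. That is, $\D(t)$ has the runs, weights and results of $t$, and returns the backward map \eqref{eq:D} on each run.
\end{theorem}
\begin{proof}
Each structural clause computes the corresponding operation of $\SFam$. For the loop, induction on $m$ shows that the state after $m$ continuing rounds is $\langle a_m,k_{\pi_1}\star\cdots\star k_{\pi_m}\rangle$. Hence $\sem{\D(-)}$ is the morphism $\kw{Syn}\to\SFam$ that (F2) determines from its values on primitives. By Theorem~\ref{thm:functor}, $\DD\sem-$ is also such a morphism. They agree on deterministic primitives by assumption, and on $\flip$ by differentiating $\log p$ and $\log(1-p)$. Uniqueness in (F2) concludes the proof.
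\end{proof}

\part{Iteration and expected values}\label{part:expect}

We now sum over runs. Section~\ref{sec:stable} finds the exact condition under which the sum commutes with differentiation. The next two sections verify that condition, first from integrability of the backward map and then from running times.

\section{Expected gradients and stability}\label{sec:stable}

\subsection{Observables}
Fix a program $t$ and a component $\R^n$ of its input type. Its results lie in a finite disjoint union $N$ of Euclidean spaces. We extend $w_\pi$ and $\nabla w_\pi$ by zero outside $U_\pi$. For a run $\pi$ at $x$, write
\[
 S_\pi=\nabla\log w_\pi(x),\qquad J_\pi=y_\pi'(x).
\]
Put $\E_x[Z]=\sum_\pi w_\pi(x)Z_\pi$, summed over the runs at $x$, and let $\PP_x$ be the corresponding subprobability measure. The program \emph{terminates almost surely at $x$} if $\E_x[1]=1$. Its \emph{backward map is integrable at $x$} if $\E_x[|S|+|J|]<\infty$.

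We repeatedly use that an integrable $Z\geq0$ satisfies $\E_x[Z;Z>\lambda]\to0$, and hence $\PP_x(Z>\lambda)=o(1/\lambda)$, as $\lambda\to\infty$.

\begin{definition}[Correctness at an input]
An \emph{observable} is a family $\ell=(\ell_\pi)_{\pi\in\{0,1\}^*}$ of $C^1$ functions $N\to\R$ with
$\|\ell\|=\sup_\pi(\sup|\ell_\pi|+\sup|\nabla\ell_\pi|)<\infty$. Put
\[
 L_\ell(x)=\E_x[\ell(y)],\qquad
 G_\ell(x)=\E_x\bigl[\ell(y)S+J^*\nabla\ell(y)\bigr].
\]
We say that \emph{CHAD is correct at $x$} if, for every observable, the series $G_\ell(x)$ converges absolutely, $L_\ell$ is differentiable at $x$, and $\nabla L_\ell(x)=G_\ell(x)$.
\end{definition}

By Theorem~\ref{thm:runs}, $G_\ell(x)$ is the mean of what one obtains by running $\D(t)$ and applying the returned map to $(\ell(y),\nabla\ell(y))$. An ordinary loss is an observable that does not depend on $\pi$. Runs that fail or diverge contribute zero.

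\subsection{The exact criterion}
For every word $\pi$, put
\[
 r_\pi(x,h)=w_\pi(x+h)-w_\pi(x)-\nabla w_\pi(x)\cdot h .
\]
For a run $\pi$ at $x$, define the \emph{weight defect} and the \emph{result defect} by
\begin{align*}
 A_\pi(x,h)&=\frac{r_\pi(x,h)^-}{w_\pi(x)}
 =\Bigl(1+S_\pi\cdot h-\frac{w_\pi(x+h)}{w_\pi(x)}\Bigr)^+,\\
 B_\pi(x,h)&=\min\bigl\{1,\ |y_\pi(x+h)-y_\pi(x)-J_\pi h|\bigr\}.
\end{align*}
We set $B_\pi=1$ if $x+h\notin U_\pi$, or if the two results lie in different components of $N$. A word that is not a run at $x$ has $r_\pi\ge0$, so
\begin{equation}\label{eq:neg}
 \sum_\pi r_\pi(x,h)^-=\E_x[A(x,h)].
\end{equation}

\begin{definition}[Stability]
The program is \emph{stable at $x$} if its backward map is integrable at $x$ and $\E_x[A(x,h)+B(x,h)]=o(|h|)$ as $h\to0$.
\end{definition}

Stability concerns only the runs at $x$, and places no upper bound on their weights at other inputs. In the proofs below, $u_\pi(h)$ denotes $\ell_\pi(y_\pi(x+h))$ if $x+h\in U_\pi$, and zero otherwise.

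\begin{lemma}\label{lem:expand}
Let $t$ be stable at $x$. Suppose that, as $h\to0$ within a set $H$,
\begin{equation}\label{eq:l1}
 \sum_\pi|r_\pi(x,h)|=o(|h|).
\end{equation}
Then $L_\ell(x+h)=L_\ell(x)+G_\ell(x)\cdot h+o(|h|)$ as $h\to0$ within $H$, for every observable $\ell$.
\end{lemma}
\begin{proof}
By \eqref{eq:l1},
\[
 L_\ell(x+h)=\sum_\pi w_\pi(x+h)u_\pi(h)=\E_x[(1+S\cdot h)\,u(h)]+o(|h|).
\]
On each run at $x$, the number $u(h)$ tends boundedly to $\ell(y)$. Dominated convergence therefore gives
$\E_x[(S\cdot h)u(h)]=\E_x[\ell(y)S]\cdot h+o(|h|)$.

Next, $|u(h)-\ell(y+Jh)|\le2\|\ell\|B$, which has expectation $o(|h|)$. Finally, the quotient
\[
 |\ell(y+Jh)-\ell(y)-\nabla\ell(y)\cdot Jh|\,/\,|h|
\]
tends to zero on each run and is at most $2\|\ell\||J|$. Dominated convergence gives
$\E_x[u(h)]=L_\ell(x)+\E_x[J^*\nabla\ell(y)]\cdot h+o(|h|)$.
\end{proof}

\begin{theorem}[Exact criterion]\label{thm:exact}
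Suppose that $t$ terminates almost surely at $x$. Then CHAD is correct at $x$ if and only if $t$ is stable at $x$.
\end{theorem}
\begin{proof}
Assume stability, and put $g=\E_x[S]$. The total weight is $1$ at $x$ and at most $1$ at $x+h$. Hence $\sum_\pi r_\pi(x,h)\le-g\cdot h$. By \eqref{eq:neg},
\[
 0\le\sum_\pi r_\pi(x,h)^+\le\E_x[A(x,h)]-g\cdot h=o(|h|)-g\cdot h .
\]
Taking $h=\varepsilon g$ with $\varepsilon\downarrow0$ shows that $g=0$. The same inequality then gives \eqref{eq:l1} with $H=\R^n$, and Lemma~\ref{lem:expand} applies.

Conversely, assume that CHAD is correct at $x$. Choose a bounded nondecreasing $C^1$ function $b$, with bounded derivative, such that $b(z)=z$ on $[-1,1]$. We define observables $\ell^0,\ell^1,\dots$, which vanish for words that are not runs at $x$. For a run $\pi$, let $\ell^0_\pi$ be the indicator of the components of $N$ that do not contain $y_\pi(x)$. For $i\ge1$, let $\ell^i_\pi(z)=b(z_i-y_\pi(x)_i)$ on the component of $y_\pi(x)$, if that component has an $i$-th coordinate, and let it be zero elsewhere. Absolute convergence of $G_1(x)$ and of the $G_{\ell^i}(x)$ shows that the backward map is integrable.

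Given an observable $\ell$, put $f_\pi=w_\pi\cdot\ell_\pi\circ y_\pi$, and extend $f_\pi$ and $\nabla f_\pi$ by zero outside $U_\pi$. For any bounded scalars $\varepsilon_\pi$, the family $(\varepsilon_\pi\ell_\pi)$ is also an observable. Correctness thus says that the summable family
\[
 \Bigl(\bigl(f_\pi(x+h)-f_\pi(x)-\nabla f_\pi(x)\cdot h\bigr)/|h|\Bigr)_\pi
\]
tends weakly to zero along every sequence $h\to0$. By Schur's theorem, weakly convergent sequences of summable families converge in norm. Hence
\begin{equation}\label{eq:schur}
 \sum_\pi|f_\pi(x+h)-f_\pi(x)-\nabla f_\pi(x)\cdot h|=o(|h|).
\end{equation}
For $\ell=1$ this is \eqref{eq:l1}, so $\E_x[A]=o(|h|)$.

Now take $\ell=\ell^i$ with $i\ge0$, so that $\ell(y)=0$ on each run at $x$. In \eqref{eq:schur} we may replace $w_\pi(x+h)$ by $w_\pi(x)(1+S_\pi\cdot h)$, by \eqref{eq:l1}. Also $\E_x|(S\cdot h)u(h)|=o(|h|)$, by dominated convergence. Therefore
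\begin{equation}\label{eq:coord}
 \E_x|u(h)-\nabla\ell(y)\cdot Jh|=o(|h|).
\end{equation}
For $i=0$, this says that the result changes component with probability $o(|h|)$. Moreover,
\[
 \PP_x(x+h\notin U_\pi)\le2\E_x[A]+\PP_x(|S\cdot h|>\tfrac12)=o(|h|),
 \qquad \PP_x(|Jh|>\tfrac12)=o(|h|).
\]
On every remaining run put $z=y_\pi(x+h)-y_\pi(x)$. Since $|Jh|\le\frac12$, we have
$|b(z_i)-(Jh)_i|\ge\min\{\frac12,|z_i-(Jh)_i|\}$. It follows that
$B\le2\sum_i|b(z_i)-(Jh)_i|$ on these runs. Summing \eqref{eq:coord} over $i\geq1$ gives $\E_x[B]=o(|h|)$.
\end{proof}

\subsection{Programs that may diverge}
A vector $g$ is the \emph{approximate gradient} of $L$ at $x$ if $L(x+h)=L(x)+g\cdot h+o(|h|)$ as $x+h$ tends to $x$ within a measurable set of density one at $x$. It is unique, and it equals the gradient when the latter exists.

Without almost sure termination, the total weight can increase near $x$. We replace conservation of probability by a symmetry: a gain from $x$ to $x'$ is a loss from $x'$ to $x$.

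\begin{theorem}\label{thm:approx}
At almost every $x$ at which $t$ is stable, $G_\ell(x)$ is the approximate gradient of $L_\ell$ for every observable $\ell$.
\end{theorem}
\begin{proof}
Put $\omega_j(x)=\sup_{0<|h|<1/j}\E_x[A(x,h)+B(x,h)]/|h|$. Its strict superlevel sets are projections of Borel sets, so it is Lebesgue measurable. In particular the set of stable points is measurable. On that set, $x\mapsto(\nabla w_\pi(x))_\pi$ is a measurable map into the separable Banach space of summable families.

By the theorems of Egorov and Lusin, almost all stable points lie in one of countably many compact sets $K$ of stable points on which this map is continuous and $\omega_j\to0$ uniformly. For $x$ and $x'=x+h$ in $K$, we have
\[
 r_\pi(x,h)=-r_\pi(x',-h)+\bigl(\nabla w_\pi(x')-\nabla w_\pi(x)\bigr)\cdot h .
\]
By \eqref{eq:neg} at $x'$,
\[
 \sum_\pi r_\pi(x,h)^+\le\E_{x'}[A(x',-h)]+|h|\sum_\pi|\nabla w_\pi(x')-\nabla w_\pi(x)|=o(|h|).
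\]
Together with \eqref{eq:neg} at $x$, this gives \eqref{eq:l1} for $H=K-x$. Lemma~\ref{lem:expand} proves the claim at every density point of $K$, and hence almost everywhere on $K$.
\end{proof}

\subsection{Condition bounds}
A number $\kappa>0$ is a \emph{condition bound} for a run $\pi$ at $x$ if, whenever $|h|<1/\kappa$, we have $x+h\in U_\pi$, the result stays in the same component, and
\[
 w_\pi(x+h)\ge(1-\kappa|h|)\,w_\pi(x),\qquad |y_\pi(x+h)-y_\pi(x)|\le\kappa|h|.
\]
Every run has a condition bound, and any larger number is again one.

\begin{lemma}\label{lem:kappa}
If the runs at $x$ have condition bounds $\kappa_\pi$ with $\E_x[\kappa]<\infty$, then $t$ is stable at $x$.
\end{lemma}
\begin{proof}
Letting $h\to0$ in every direction gives $|S|,|J|\le\kappa$. For $|h|<1/\kappa$ we obtain $A,B\le2\kappa|h|$. These bounds also hold for $|h|\ge1/\kappa$, since $A\le1+\kappa|h|$ and $B\le1$. On each run $(A+B)/|h|\to0$ by differentiability, so dominated convergence applies.
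\end{proof}

\begin{remark}
Condition bounds can be computed along a run. Suppose that a run persists on a ball of radius $r$, on which its result is $K$-Lipschitz and its log-weight is $\Lambda$-Lipschitz, with $K\geq1$. Then $\max\{1/r,K,\Lambda\}$ is a condition bound. If it is followed by a run with data $(r',K',\Lambda')$, the concatenation has data $(\min\{r,r'/K\},\,KK',\,\Lambda+K\Lambda')$. Tests on real values are allowed, and their margins enter through $r$.
\end{remark}

\section{Programs of finite type}

Stability asks for more than integrability. We now show that, for a large class of programs, the additional requirement holds automatically outside a null set.

\begin{definition}[Finite type]
The program $t$ has \emph{finite type} on an open set $O\subseteq\R^n$ if each point of $O$ has a connected open neighbourhood $V$ with two properties. All points of $V$ have the same runs. The functions $\log w_\pi$ and the coordinates of $y_\pi$, for all these runs, lie in one finite-dimensional space of real-analytic functions on $V$.
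\end{definition}

\begin{example}
Suppose that every flip has a bias that is either independent of $x$ or one of finitely many analytic functions $p_j:O\to(0,1)$. Suppose that the choice of bias and the decision to stop depend only on earlier outcomes. Finally, suppose that each result is a linear combination, with run-dependent coefficients, of finitely many fixed analytic functions of $x$. Then $t$ has finite type, since $\log w_\pi$ is a combination of $1$, the $\log p_j$ and the $\log(1-p_j)$.

This covers countable Markov chains with finitely many analytic transition probabilities. It also covers analytic policies on finitely many observations, acting in an environment that does not depend on $x$. Neither the state space nor the running time need be bounded.
\end{example}

We need a local inequality of Remez type. Such inequalities are well known, see for example \cite{FN}; we include the short argument for this case. In this section $B(x,r)$ denotes an open ball.

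\begin{lemma}\label{lem:remez}
Let $F$ be a finite-dimensional space of analytic maps from a connected open set $V\subseteq\R^n$ to a finite-dimensional normed space, and let $x_0\in V$. There are a ball $B_0$ about $x_0$ and numbers $r_0,c>0$ such that the following holds. For $x\in B_0$, $0<r\le r_0$ and $\psi\in F$, the closure of $B(x,r)$ lies in $V$, and
\[
 |\psi|\ge c\sup_{B(x,r)}|\psi|
\]
on a subset of $B(x,r/2)$ having at least half its measure.
\end{lemma}
\begin{proof}
Fix a norm on $F$, and norm polynomials by their supremum on the unit ball. Let $P_x\psi$ be the Taylor polynomial of $\psi$ at $x$, of degree $d$ in the displacement. The kernels of $P_{x_0}$ decrease with $d$, and their intersection is zero by analyticity. Choose $d$ for which $P_{x_0}$ is injective. Then $\|P_x\psi\|\ge c_1\|\psi\|$ for all $x$ in some ball $B_0$ about $x_0$ with closure in $V$.

For small $r$, the polynomial $Q(z)=P_x\psi(rz)$ satisfies $\|Q\|\ge c_2r^d\|\psi\|$. By Taylor's theorem, for $|z|\le1$,
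\[
 |\psi(x+rz)-Q(z)|\le Cr^{d+1}\|\psi\|\le C'r\|Q\| .
\]
There is $c_3\in(0,1]$ such that every polynomial $Q$ of degree at most $d$ satisfies $|Q|\ge c_3\|Q\|$ on at least half of $B(0,1/2)$. Otherwise, a limit of counterexamples of norm one would vanish on a set of positive measure. Choose $r_0$ small enough that also $C'r_0\le c_3/2$. On the half in question $|\psi(x+rz)|\ge c_3\|Q\|/2$, while $\sup_{B(x,r)}|\psi|\le3\|Q\|/2$. Take $c=c_3/3$.
\end{proof}

\begin{theorem}[Integrability implies stability]\label{thm:finite}
Let $t$ have finite type on $O$. At almost every $x\in O$ where the backward map is integrable, the runs have condition bounds with $\E_x[\kappa]<\infty$. In particular, $t$ is stable at almost every such point.
\end{theorem}
\begin{proof}
Work on a neighbourhood $V$ as in the definition. Put $\Phi_\pi=(\log w_\pi,y_\pi)$, padded with zeros to a common dimension. The derivatives $\Phi_\pi'$ lie in a finite-dimensional analytic space. Let $B_0,r_0,c$ be given by Lemma~\ref{lem:remez}. Countably many such balls cover $O$, so it suffices to treat $B_0$.

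For $M>0$ and $0<\delta\le r_0$, put
\[
 E=\Bigl\{x\in B_0:\sum_\pi w_\pi(x)|\Phi'_\pi(x)|\le M\Bigr\}.
\]
Let $E_\delta$ consist of the $x\in E$ for which $E$ occupies at least three quarters of $B(x,r)$ for every $r\le\delta$. By Lebesgue's density theorem, countably many such sets cover almost all points of $B_0$ at which the backward map is integrable. Fix one of them.

For a run $\pi$ and $x\in B_0$, define
\[
 \rho_\pi(x)=\max\Bigl\{r\in(0,\delta]:\ r\sup_{B(x,r)}|\Phi_\pi'|\le1\Bigr\}.
\]
If $|x-z|<\rho_\pi(x)$, then $\rho_\pi(x)-|x-z|$ is an admissible radius at $z$. Hence $\rho_\pi$ is $1$-Lipschitz. For $|h|<\rho_\pi(x)$ we have $|\Phi_\pi(x+h)-\Phi_\pi(x)|\le|h|/\rho_\pi(x)$. Consequently $1/\rho_\pi(x)$ is a condition bound, and $w_\pi\ge w_\pi(x)/e$ on $B(x,\rho_\pi(x))$.

Suppose that $x\in E_\delta$ and $\rho=\rho_\pi(x)<\delta$. Then $\sup_{B(x,\rho)}|\Phi_\pi'|=1/\rho$. By Lemma~\ref{lem:remez}, $|\Phi'_\pi|\ge c/\rho$ on half of $B(x,\rho/2)$. It follows that this inequality holds on a subset of $E$ occupying a quarter of that ball. Thus
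\begin{equation}\label{eq:average}
 \frac{w_\pi(x)}{\rho_\pi(x)}
 \le\frac{C}{\rho_\pi(x)^n}\int_{E\cap B(x,\rho_\pi(x)/2)}w_\pi(z)|\Phi_\pi'(z)|\,dz,
\end{equation}
where $C$ depends only on $n$ and $c$.

If $|z-x|<\rho_\pi(x)/2$, the Lipschitz property gives
$\frac12\rho_\pi(x)\le\rho_\pi(z)\le\frac32\rho_\pi(x)$. For a fixed $z$, the points $x$ concerned therefore lie in $B(z,\rho_\pi(z))$ and satisfy $\rho_\pi(x)^{-n}\le(3/2)^n\rho_\pi(z)^{-n}$. Integrating \eqref{eq:average} in $x$ and applying Tonelli's theorem yields
\[
 \int_{E_\delta\cap\{\rho_\pi<\delta\}}\frac{w_\pi}{\rho_\pi}\le C'\int_Ew_\pi|\Phi_\pi'|,
\]
with $C'$ independent of $\pi$. At each point, the runs with $\rho_\pi=\delta$ contribute at most $1/\delta$ in total. Summing over $\pi$, we obtain
\[
 \int_{E_\delta}\E_x[1/\rho]\,dx\le(C'M+1/\delta)\operatorname{vol}(B_0)<\infty .
\]
So $\E_x[1/\rho]<\infty$ almost everywhere on $E_\delta$. Stability follows from Lemma~\ref{lem:kappa}.
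\end{proof}

\section{Running times}

The weight of a run is a product with one factor, $p$ or $1-p$, for each flip. The bias $p$ is a function of the input determined by the earlier outcomes. Bounds on these factors turn stability into a condition on their number.

\begin{definition}
The program is \emph{regular at $x$} if there are a ball about $x$ and constants $\eta,C>0$ with the following properties.
\begin{itemize}
\item All points of the ball have the same runs.
\item The bias of each flip in each run is either constant on the ball or takes values in $[\eta,1-\eta]$.
\item All biases and results are $C^2$ on the ball, with first and second derivatives bounded by $C$.
\end{itemize}
Write $T_\pi$ for the number of flips in $\pi$ whose bias is not constant on the ball.

A \emph{coin program} has inputs $x\in(0,1)^n$, and each of its biases is either a coordinate $x_j$ or independent of $x$. The choice of bias, the decision to stop and the result depend only on the earlier outcomes.
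\end{definition}

A coin program is regular at every point and has finite type on $(0,1)^n$.

\begin{theorem}[The exponent $1/2$]\label{thm:time}
Suppose that $t$ terminates almost surely at $x$, and consider the condition
\begin{equation}\label{eq:tail}
 \E_x|S|<\infty\qquad\text{and}\qquad\PP_x(T>m)=o(m^{-1/2}).
\end{equation}
\begin{enumerate}
\item[(a)] If $t$ is regular at $x$, then $\E_x\sqrt T<\infty$ implies \eqref{eq:tail}, and \eqref{eq:tail} implies that CHAD is correct at $x$.
\item[(b)] If $t$ is a coin program, then CHAD is correct at $x$ if and only if \eqref{eq:tail} holds.
\item[(c)] For a coin program and almost every such $x$, correctness at $x$ is equivalent to $\E_x|S|<\infty$, and also to $\E_x\sqrt T<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) A flip of bias $p$ adds $\nabla p/p$ to $S$ with probability $p$, and adds $-\nabla p/(1-p)$ otherwise. The partial sums form a martingale with bounded increments, at most $T$ of which are nonzero. Davis's inequality \cite{Davis} bounds the expected maximum of a martingale by a constant times the expected square root of the sum of its squared increments. Applied to each coordinate, it gives $\E_x|S|\le C\,\E_x\sqrt T$. The tail bound follows from integrability of $\sqrt T$.

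Now assume \eqref{eq:tail}. Regularity bounds $J$ and gives $B\le C|h|^2$ for small $h$. The Hessian of $\log w_\pi$ has norm at most $CT_\pi$, so
\[
 w_\pi(x+h)/w_\pi(x)\ge\exp(S\cdot h-C|h|^2T)\ge1+S\cdot h-C|h|^2T .
\]
Thus $A\le C|h|^2T$. Since also $A\le1+|S\cdot h|$,
\[
 A\le\min\{C|h|^2T,2\}+2|S\cdot h|\,\mathbf 1_{\{|S\cdot h|>1\}} .
\]
The second term has expectation $o(|h|)$ by integrability of $S$. The first has expectation
\[
 C|h|^2\int_0^{2/(C|h|^2)}\PP_x(T>m)\,dm=o(|h|).
\]
Hence $t$ is stable, and Theorem~\ref{thm:exact} applies.

(b) Let $T_j$ count the flips with bias $x_j$. The second derivative of $\log w_\pi$ in the $j$-th coordinate is at most $-T_j$. While $x+\varepsilon e_j$ remains in the cube, we therefore have
\begin{equation}\label{eq:concave}
 w_\pi(x+\varepsilon e_j)/w_\pi(x)\le\exp(\varepsilon S_j-\varepsilon^2T_j/2).
\end{equation}
Suppose that CHAD is correct at $x$, so that $t$ is stable there. On a run with $T_j\ge4/\varepsilon^2$ and $|\varepsilon S_j|\le\frac12$, the right-hand side is at most $e^{-3/2}<\frac14$. Hence $A(x,\varepsilon e_j)\ge\frac14$ on that run, and
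\[
 \PP_x(T_j\ge4/\varepsilon^2)\le4\E_x[A(x,\varepsilon e_j)]+\PP_x(|\varepsilon S_j|>\tfrac12)=o(\varepsilon).
\]
Since $T=\sum_jT_j$, this proves \eqref{eq:tail}. The converse is (a).

(c) By (a) and (b), it remains to show that $\E_x|S|<\infty$ implies $\E_x\sqrt T<\infty$ almost everywhere. Theorem~\ref{thm:finite} supplies integrable condition bounds $\kappa$. After increasing them by a constant, we may assume that $B(x,1/\kappa)$ lies in the cube. In \eqref{eq:concave} take $|\varepsilon|=1/(2\kappa)$, with the sign chosen so that $\varepsilon S_j\le0$. Then $\frac12\le\exp(-T_j/(8\kappa^2))$, so $\sqrt{T_j}\le3\kappa$.
\end{proof}

\part{Probabilistic iterative CHAD}\label{part:correct}

We can now combine the transformation of Part~\ref{part:runs} with the analysis of Part~\ref{part:expect}. Two short programs show that the restrictions in the resulting theorem reflect actual failures of AD.

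\section{Correctness and its limits}

\subsection{The correctness theorem}

\begin{theorem}[Correctness of probabilistic iterative CHAD]\label{thm:main}
Let $t$ be a well-typed first-order program with partial operations, tests, iteration and $\flip$. Assume that the deterministic primitives are differentiable on open domains and have correct transposed derivatives.
\begin{enumerate}
\item[(a)] The program $\D(t)$ has the runs, weights and results of $t$. On each run it returns the transposed derivative of the log-weight and the result.
\item[(b)] At an input where $t$ terminates almost surely, CHAD is correct if and only if $t$ is stable.
\item[(c)] At almost every stable input, $G_\ell$ is the approximate gradient of $L_\ell$ for every observable $\ell$.
\item[(d)] Suppose that $t$ has finite type on $O$. At almost every input in $O$ where the backward map is integrable, $G_\ell$ is the approximate gradient of $L_\ell$ for every observable $\ell$. It is the ordinary gradient if, in addition, $t$ terminates almost surely at that input.
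\item[(e)] For a coin program that terminates almost surely at $x$, CHAD is correct at $x$ if and only if $\E_x|S|<\infty$ and $\PP_x(T>m)=o(m^{-1/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (a), (b), (c) and (e) are Theorems~\ref{thm:runs}, \ref{thm:exact}, \ref{thm:approx} and~\ref{thm:time}(b). Part (d) follows from Theorem~\ref{thm:finite} together with (b) and (c).
\end{proof}

A program without flips has one run, of weight $1$, wherever it terminates. Its backward map is then $(c,v)\mapsto y'(x)^*v$, so (a) recovers the correctness theorem of \cite[Section~7.5]{LPV}. More generally, a program is stable wherever it has finitely many runs, by Lemma~\ref{lem:kappa}.

\subsection{An exceptional input}
The first example shows that (d) cannot hold at every input, and that $o$ cannot be replaced by $O$ in (e).

\begin{example}\label{ex:walk}
Flip a coin of bias $p$ repeatedly, and let $D_m$ be the number of heads minus the number of tails after $m$ flips. Stop and return a constant when $D_m=1$ or $D_m\le-4m^{3/4}$. These conditions can be decided by polynomial comparisons of integer counters, offset by $1/2$ to avoid the boundary of the test. This is therefore a coin program.

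For $p\ge1/2$ the walk reaches $1$ almost surely. For $p<1/2$ the law of large numbers shows that it meets the lower boundary if it has not stopped earlier. Thus $L_1(p)=1$ on $(0,1)$.

At $p=1/2$ we have $S=2D_T$. By Hoeffding's inequality, the probability of stopping on the lower boundary at time $m$ is at most $e^{-8\sqrt m}$, and in that event $|D_T|\le m$. Hence $S$ has finite moments of all orders, and
\[
 G_1(1/2)=2\,\E_{1/2}[D_T]\ge2-2\sum_{m\ge1}(m+1)e^{-8\sqrt m}>1,
 \qquad\text{whereas }L_1'(1/2)=0 .
\]
Finally, $T$ is at most the first passage time of the simple random walk to $1$. So $\PP_{1/2}(T>m)=O(m^{-1/2})$.
\end{example}

\subsection{Failure almost everywhere}
The second example shows that finite type cannot be replaced in (d) by analyticity of the primitives.

\begin{example}\label{ex:bits}
Let $\sigma(z)=1/(1+e^{-z})$. Using fair flips, choose $m\ge1$ with probability $2^{-m}$, computing $2^m$ along the way, and return
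\[
 y_m(x)=\sigma\bigl(-2^m\sin(2^m\pi x)\bigr).
\]
Here $\pi$ is the usual constant. The program terminates almost surely at every input and makes no test on a real value. Take a loss equal to the identity on $[0,1]$. Then $L=\sum_m2^{-m}y_m$ and $G=\sum_m2^{-m}y_m'$. We claim that, at almost every $x\in(0,1)$, the backward map is integrable and the approximate derivative of $L$ is $G(x)+1$.

Let $b_m(x)$ be the $m$-th binary digit of a non-dyadic $x\in(0,1)$. It equals $1$ exactly when $\sin(2^m\pi x)<0$. Putting $e_m=y_m-b_m$, we have
\[
 L(x)=x+\sum_m2^{-m}e_m(x).
\]
Let $Y_m$ be the set where $\operatorname{dist}(2^mx,\mathbb Z)\ge m^{-2}$, and put $\varepsilon_m=\exp(-2^{m+1}/m^2)$. On $Y_m$ we have $|\sin(2^m\pi x)|\ge2m^{-2}$. Hence $|e_m|\le\varepsilon_m$ and $|e_m'|=|y_m'|\le\pi4^m\varepsilon_m$ there. The intervals of $Y_m$ are separated by gaps of length $2^{1-m}m^{-2}$. So $e_m$ is Lipschitz on $Y_m$ with constant at most $(\pi4^m+m^22^m)\varepsilon_m$, and these constants are summable.

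Let $Z_M$ be the set of non-dyadic points of $(0,1)$ that lie in $Y_m$ for all $m\geq M$. By the Borel--Cantelli lemma, these sets cover almost all of $(0,1)$. On $Z_M$ the series $G$ converges absolutely. By dominated convergence, $\sum_m2^{-m}e_m$ has derivative $G$ relative to $Z_M$. The claim follows at the density points of $Z_M$.
\end{example}

\section{Discussion and related work}

The language, its universal property and the method of Part~\ref{part:runs} are due to Lucatelli Nunes, Plotkin and V\'ak\'ar \cite{LPV}. The closest work on probabilistic CHAD is \cite{SLV}, which treats finite probabilistic choice. The gradient formula itself is the classical combination of likelihood-ratio and pathwise derivatives \cite{Glynn,LEcuyer,Williams}. ADEV \cite{ADEV} derives such estimators compositionally, in a language without general recursion and subject to a domination hypothesis. Sufficient conditions for exchanging derivative and expectation are long established in simulation \cite{Cao,LEcuyer}, and Lemma~\ref{lem:kappa} is in that tradition. To our knowledge, the exact criterion for loops and the almost-everywhere implication from integrability to correctness are new.

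For deterministic programs, correctness of AD is known for recursive types \cite{ML}. Almost-everywhere correctness in the presence of total conditionals was proved by Mazza and Pagani \cite{MP}; see also \cite{PAP}. Example~\ref{ex:bits} shows that the corresponding statement fails for expected values of probabilistic loops. Theorem~\ref{thm:main}(d) restores it for programs of finite type, at inputs where the backward map is integrable.

Several ideas in Part~\ref{part:expect} come from analysis and probability. Using a fixed total mass to upgrade a one-sided estimate goes back to Scheff\'e, and a related normalization argument appears in Pollard's account of differentiability in quadratic mean \cite{Pollard}. Arguments at density points are standard in the theory of differentiation \cite[Chapter~VIII]{Stein}. The square root of a stopping time is familiar from Wald's identity \cite{BG}, and a weak-type condition of the form \eqref{eq:tail} occurs in the uniform integrability criterion of Az\'ema, Gundy and Yor \cite{AGY}.

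Smoothness and running time have also been connected directly. Ehrhard \cite{Ehrhard} relates derivatives in probabilistic coherence spaces to expected execution times. For Bernoulli factories, Nacu and Peres \cite{NP} and Holtz, Nazarov and Peres \cite{HNP} relate smoothness to tail bounds that hold over a range of biases, and the exponent $1/2$ is already visible in the latter work. Theorem~\ref{thm:time} uses a bound at a single input and characterizes correctness of the computed gradient there.

Some limits should be kept in mind. The necessity statements quantify over observables that may read the coin outcomes, so one particular loss can be differentiated correctly at an unstable input. We have not treated unbounded losses or continuous distributions. It also remains open whether Theorem~\ref{thm:finite} extends to biases that depend analytically on a continuous state ranging over a compact set, where the log-weights need not span a finite-dimensional space.

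\end{document}
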